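\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\defn}[1]{\textbf{\textit{\boldmath{#1}}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Block}{Block}
\DeclareMathOperator{\Colony}{Colony}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}

\title{Complexity of Minesweeper Deduction\\ on Periodic Random Boards and Noisy Boards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a Minesweeper board can be uncovered from a single click without guessing, in two models of random boards.
In the first, mines are placed independently, with probabilities that follow one fixed periodic pattern and lie strictly between 0 and 1.
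Assuming one-way functions secure against polynomial-size circuits, we give a pattern for which perfect logic usually uncovers 99\% of a large board, while every polynomial-time player who never guesses usually uncovers at most 1\%.
In the second, an adversary chooses the board, and then each cell is flipped independently with a small constant probability.
Here we prove, with no cryptographic assumption, that distinguishing 99\% from 1\% is coNP-hard under randomized reductions.
Both results come from a framework that tolerates a constant density of gadgets which both break and leak their state.
The case of one uniform mine density remains open.
\end{abstract}

\section{Introduction}

A game of Minesweeper begins with the computer scattering mines at random.
Hardness proofs for the game concern very different boards, on which a reduction has placed every mine.
For such boards, \emph{consistency} is NP-complete \cite{kaye} and \emph{inference} is coNP-complete \cite{ssr,mit}.
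The MIT Hardness Group \cite{mit} brought these results closer to the real game by proving that \emph{solvability} is coNP-complete even when the player starts from a single click.
But their boards are still fragile, and one stray mine can change the answer.

So is Minesweeper hard when the mines are random?
Dempsey and Guinn \cite{dg} studied this experimentally.
At intermediate densities, their polynomial-time deduction rules made visibly less progress than a SAT solver.
To our knowledge, no such gap has been proved against all polynomial-time players, for any model in which every cell is random with a probability bounded away from 0 and 1.

In this paper, we prove a gap of this kind for independent mines whose probabilities repeat periodically, assuming one-way functions.
There is no input formula and no adversary: one fixed table of probabilities, all strictly between 0 and 1, defines the distribution for every board size.
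Perfect logic uncovers almost all of a typical board, and an efficient player who never guesses uncovers almost none of it.
The same construction shows that an approximate form of single-click solvability stays coNP-hard after a small constant fraction of the cells, chosen at random, are flipped.

These results have limits.
Our period is enormous, our noise rate is tiny, and we prove nothing about a uniform density.
They concern deduction, and do not rule out a player who does well by taking small risks.

In Section~\ref{sec:prior}, we define the two models, state our results, and explain why noise defeats the known reductions.
In Section~\ref{sec:framework}, we develop a framework of tilings that tolerate random faults.
In Section~\ref{sec:hardness}, we implement the framework in Minesweeper and prove both theorems.

\section{Prior work and definitions}\label{sec:prior}

\subsection{Solvability}

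Following \cite{mit}, an \defn{inference} is a covered cell that is safe in every arrangement of mines consistent with the uncovered cells and their clues.
Solvability asks whether repeated inferences uncover every safe cell.
A large random board almost always contains a small pattern that forces a guess \cite{louf}, so we ask instead how far inferences can get.

\begin{definition}
Let $M$ be a set of mines on a board with a designated start cell.
The \defn{closure} $\cl(M)$ is the set of cells uncovered by clicking the start cell and then clicking inferences until none remain.
It is empty if the start cell is a mine.
\end{definition}

New clues never destroy an inference, so the order of the clicks does not matter.

\subsection{Random boards}

Louf \cite{louf} considered boards with $N$ cells and uniform density $p$.
With high probability they are solvable in linear time if $p\ll N^{-1/6}$, and unsolvable if $p\gg N^{-1/6}$.
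We let the density vary periodically.

\begin{definition}
An $s\times s$ table of probabilities defines a \defn{periodic random board} of size $ns\times ns$ for each $n$.
Cell $(x,y)$ is a mine with the probability in entry $(x\bmod s,\,y\bmod s)$, independently of all other cells.
\end{definition}

\begin{definition}
A randomized algorithm is \defn{sound} if, given any set of mines $M$, it always outputs a subset of $\cl(M)$.
\end{definition}

A player who never guesses gives a sound algorithm.
Sound algorithms are more general, because they are shown the mines.

\begin{theorem}\label{thm:average}
Assume there are one-way functions secure against polynomial-size circuits.
For every $\gamma\in(0,\frac12)$, there are a start cell and a table of probabilities, all strictly between $0$ and $1$, whose periodic random boards have the following properties.
\begin{enumerate}
\item For every $n$, with probability at least $1-\gamma$, the closure contains at least a $1-\gamma$ fraction of the cells.
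\item For every sound polynomial-time algorithm and all large $n$, with probability at least $1-\gamma$, the algorithm outputs at most a $\gamma$ fraction of the cells.
\end{enumerate}
The entries of the table are $\varepsilon$, $1-\varepsilon$, and $\frac12$, where $\varepsilon$ can be any sufficiently small positive constant.
\end{theorem}

An algorithm that always computes $\cl(M)$ stays sound if we stop it early and output $\emptyset$.
So for large $n$, it exceeds any given polynomial time bound with probability at least $1-2\gamma$.
This is average-case hardness in the errorless sense of Levin \cite{levin}.
It contrasts with statistical estimation on grids, where El Alaoui and Montanari \cite{em} show that local algorithms are nearly optimal once a small random fraction of the unknowns is revealed.

\subsection{Noisy boards}

Our second model follows smoothed analysis \cite{st}.
To add \defn{$\varepsilon$-noise} to a board, flip each cell between mine and safe, independently with probability $\varepsilon$.
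Clues are computed after the flips.

\begin{theorem}\label{thm:smoothed}
For every $\gamma\in(0,\frac12)$, there are $\varepsilon_0>0$ and a polynomial-time map from CNF formulas to boards with a start cell, such that the following holds for every $\varepsilon\le\varepsilon_0$.
After $\varepsilon$-noise is added, with probability at least $1-\gamma$, the closure contains
\begin{itemize}
\item at least a $1-\gamma$ fraction of the cells if the formula is unsatisfiable, and
\item at most a $\gamma$ fraction of the cells if it is satisfiable.
\end{itemize}
\end{theorem}

Unlike Theorem~\ref{thm:average}, this also applies to algorithms that estimate $|\cl(M)|$ and are sometimes wrong.

\paragraph{Why existing proofs fail under noise.}
A flipped cell can do two kinds of damage.
It can \emph{break} a gadget, so that a constraint is no longer enforced.
It can also make the gadget \emph{leak}, so that the player learns the state of a wire.
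The MIT Hardness Group found that leaks invalidate the earlier proofs for inference, and introduced \emph{silent} gadgets to prevent them \cite{mit}.
Under noise no gadget is reliably silent, and a large board has damaged regions of every constant size.
On a periodic board, we cannot even lay out a large error-correcting circuit in advance.

\paragraph{Related techniques.}
Our framework uses hierarchical self-simulation, invented by G\'acs \cite{gacs} for noisy cellular automata and developed for tilings by Durand, Romashchenko, and Shen \cite{drs}.
Sections~\ref{sec:blocks} and~\ref{sec:self} adapt the fixed-point construction of \cite{drs}, and the analysis of faults one scale at a time comes from both papers.
The robust tilings of \cite{drs} tolerate holes in which the rules are waived, which corresponds to breaking.
Leaking adds a conflicting demand.
Our tilings must be able to go blank at every fault \emph{with the rules in force}, and yet must almost never be able to form a finite nonblank island.

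The last step of Theorem~\ref{thm:average} uses pseudorandomness in the manner of natural proofs \cite{rr}.
Hardness under other kinds of random perturbation is studied in \cite{bm,rs}, and circuits that tolerate random leaks are studied in cryptography \cite{ais}.

\section{The fault-tolerant tiling framework}\label{sec:framework}

In this section, we work with abstract tiles.
Informally, the true mines will be the tiling that is blank everywhere, and other tilings will be rival explanations of the clues.

\begin{definition}
A \defn{tile} consists of a \defn{color} for each side of a square, which is a bit string of fixed length, and one extra bit.
The tile \defn{claims} if the extra bit is 1.
The \defn{blank} tile has all bits zero, and it belongs to every \defn{tile set}.
\end{definition}

\begin{definition}
The points of $\mathbb Z^2$ are \defn{sites}.
Some sites are \defn{faulty}, and each site has a \defn{label} in $\{0,1\}$.
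Suppose we put a tile on every site, so that all faulty sites and all but finitely many others are blank.
This is
\begin{itemize}
\item a \defn{tiling} if adjacent sites always agree on the color of their common side;
\item a \defn{loose tiling} if they agree whenever neither is faulty;
\item \defn{honest} if only sites with label 1 claim.
\end{itemize}
\end{definition}

Tilings treat every fault as a leak, and loose tilings treat every fault as a break.

Fix a polynomial-time function $G$ on bit strings that multiplies lengths by 16.
A string $y\in\{0,1\}^Q$ is \defn{special}, with \defn{seed} $w\in\{0,1\}^{Q/16}$, if it has at least $0.45Q$ ones and differs from $G(w)$ in at most $Q/50$ places.
Our goal is a tile set in which a typical site can be nonblank only when some evenly spaced labels support a special string.

We will alternate two simulations, one to shorten colors and one to remove faults.
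In each, a nonblank tile has an \defn{address} in $[m]^2$ for some $m$, where $[m]=\{0,\dots,m-1\}$ and $(0,0)$ is the southwest corner.
Every nonzero color includes the address of its side, taken modulo $m$.

Given a partition of the sites into a grid of $m\times m$ squares, we \defn{align} a loose tiling by blanking each tile whose address differs from its position in its square.
Two tiles that share a nonzero color are both kept or both erased, so the result is again a loose tiling.
We can always choose the partition to keep one given tile.

\subsection{Blocks}\label{sec:blocks}

Fix a universal Turing machine with polynomial overhead and one tape, infinite to the right.
It reads a program from one track.
From another track it reads a tile with $b$-bit colors: cell $0$ holds the extra bit, and cell $j$ holds the $j$th bits of the four colors.

Let $\pi$ be a program, and let $P>\max(b,|\pi|)$.
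The nonblank tiles of $\Block(P,b,\pi)$ have addresses in $[P]^2$.
Each side interior to the $P\times P$ square has a nonzero color, consisting of its address and $O(1)$ data bits.
The tiles enforce the following rules.
\begin{itemize}
\item For $1\le j\le b$, row $j$ and column $j$ each carry four bits from end to end, and tile $(j,j)$ checks that the two quadruples are equal.
\item The outer sides at the four ends of row $j$ and column $j$ display these four bits, one per direction.
A 0 is displayed as the zero color, and a 1 as the address of the side.
All other outer sides have color zero.
\item Only tile $(0,0)$ may claim.
\item On a separate layer, row $j$ holds the configuration of the machine after $j$ steps, one tape cell per tile.
Horizontal neighbors share their symbols, and each tile passes its next symbol upward.
Row $0$ is initialized from $\pi$, the quadruples, and the extra bit of tile $(0,0)$.
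In the top row, the head must be in the accepting state.
\end{itemize}
These colors have $O(\log P)$ bits.
Membership in $\Block(P,b,\pi)$ can be tested in time polynomial in $\log P+|\pi|$, \emph{without running $\pi$}.

\begin{lemma}\label{lem:block}
Suppose $\pi$ accepts exactly the nonblank tiles of a tile set $\rho$, in fewer than $P$ steps.
Partition the sites into a grid of $P\times P$ \defn{blocks}, and call a block faulty if it contains a faulty site.
\begin{enumerate}
\item Every aligned loose tiling by $\Block(P,b,\pi)$ determines a loose tiling of the blocks by $\rho$.
\item Every tiling of the blocks by $\rho$ arises in this way from a tiling by $\Block(P,b,\pi)$ in which blank blocks contain only blank sites.
\end{enumerate}
In both cases, all sites of a nonblank block are nonblank.
Its southwest site claims exactly when the block does, and its other sites never claim.
\end{lemma}

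\begin{proof}
Interior sides of nonblank tiles are nonzero, so a nonfaulty block is entirely blank or entirely nonblank.
In the second case it contains an accepting computation on the tile displayed by its boundary and its southwest site.
Give it this tile, and make all other blocks blank.
Adjacent nonfaulty blocks display the same bits along their common side, so they agree.

Conversely, fill each nonblank block with the accepting computation on its tile.
A zero color is displayed as a row of zero colors, so it matches a blank neighbor.
\end{proof}

\subsection{Colonies}

The second simulation copies one tile of a tile set $\sigma$ throughout a $Q\times Q$ square, where $Q\ge16$ is a power of two.
Repetition protects against a break.
To get around a leak, the square may leave one site blank, provided every other site knows which one.

\begin{definition}
A \defn{record} consists of
\begin{itemize}
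\item a tile $t\in\sigma$;
\item at most one address in $[Q]^2$, called the \defn{hole};
\item three \defn{bridges} for each direction, which are rows (for west and east) or columns (for south and north) not containing the hole;
\item a string $y=y_0\cdots y_{Q-1}$, which must be all zeros if there is a hole, and a string $w$ of length $Q/16$.
\end{itemize}
If $t$ is nonblank, we require that $y_0$ is the extra bit of $t$.
If $t$ is blank, we require that $y$ is special with seed $w$, and we call the record a \defn{root}.
\end{definition}

The tile set $\Colony(Q,\sigma)$ has one nonblank tile for each record $r$ and each address other than the hole of $r$.
\begin{itemize}
\item An interior side has color zero if it borders the hole.
Otherwise its color is nonzero, and consists of its address and $r$.
\item Suppose an outer side lies on a bridge for its direction, and $t$ has a nonzero color $\kappa$ in that direction.
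Then its color consists of its address and $\kappa$.
All other outer sides have color zero.
\item The tile claims exactly when its address is $(i,0)$ with $y_i=1$.
\end{itemize}
Each such tile has a nonzero interior side, so it determines its record and its address.

Partition the sites into a grid of $Q\times Q$ \defn{colonies}, and call a colony faulty if it contains at least two faulty sites.
A row or column of a nonfaulty colony is \defn{clean} for $r$ if it contains neither a faulty site nor the hole of $r$.
The colony \defn{holds} $r$ if some site on a line that is clean for $r$ has record $r$.

\begin{lemma}\label{lem:up}
Consider an aligned loose tiling by $\Colony(Q,\sigma)$.
\begin{enumerate}
\item A colony holds at most one record, and that record appears at every site of every line that is clean for it.
\item If a colony has a nonblank site and no faulty site, then it holds a record, which appears at every site but the hole.
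\item Give each colony that holds a record the tile of that record, and make the others blank.
This is a loose tiling of the colonies by $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
A record $r$ is copied along any line that is clean for it.
There are at least $Q-2$ clean rows and $Q-2$ clean columns, and every row meets every column.
So $r$ spreads to all of its clean lines.
If the colony also holds $r'$, a clean row for $r$ meets a clean column for $r'$, and thus $r=r'$.
This proves the first part.
The second follows because a site other than the hole shares at most one of its two lines with the hole.

For the third part, take two adjacent nonfaulty colonies.
They agree if both have color zero on the common side.
Otherwise, by symmetry, suppose the western one holds a record $r$ with east color $\kappa\ne0$.
Of the three east bridges of $r$, some row avoids the faulty sites of both colonies.
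This row is clean for $r$, so it displays $\kappa$ at the common border.
The site across the border therefore has a record $r'$ with west color $\kappa$, for which the same row is a bridge.
A bridge avoids the hole, so the row is clean for $r'$.
Hence the eastern colony holds $r'$, and the two colonies agree.
\end{proof}

\begin{lemma}\label{lem:down}
Take a tiling of the colonies by $\sigma$ in which no colony that claims contains a faulty site.
Then there is a tiling by $\Colony(Q,\sigma)$ whose nonblank sites are exactly the nonfaulty sites of nonblank colonies.
Only the southwest sites of claiming colonies claim.
\end{lemma}

\begin{proof}
We choose a record for each nonblank colony.
Its hole is the faulty site, if there is one.
Its string $y$ is the extra bit of its tile followed by zeros, which is allowed by the hypothesis.
A side with nonzero color lies between two nonblank colonies, and we give both the same three bridges, avoiding both holes.
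The remaining choices are arbitrary.
All four sides of each hole then get color zero, and all adjacent sites agree.
\end{proof}

\subsection{Self-simulation}\label{sec:self}

We now compose infinitely many simulations into one finite tile set.

\begin{lemma}\label{lem:self}
There are integers $d$ and $k_0$ with the following property.
Let $Q_k=2^{\lceil(3/2)^k\rceil}$ and $P_k=Q_k^d$.
For $k\ge k_0$, there are tile sets $\tau_k=\Block(P_k,b_k,\pi_k)$ such that $\pi_k$ accepts exactly the nonblank tiles of $\Colony(Q_k,\tau_{k+1})$, in fewer than $P_k$ steps.
\end{lemma}

\begin{proof}
Fix $d$ for now.
By Kleene's recursion theorem, we can write a program $\Pi$ that uses its own text as follows.
On input $(k,t)$, it writes down the program $\pi_k$ that tests whether its input is a nonblank tile of
\[\Colony\bigl(Q_k,\ \{t' : \Pi\text{ accepts }(k+1,t')\}\bigr).\]
It then tests whether $t\in\Block(P_k,b_k,\pi_k)$, where $b_k=O(Q_k+\log P_{k+1})$ is the length of the colony colors.
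Since $\Pi$ never runs $\pi_k$, it halts in time polynomial in $\log P_k$.

The program $\pi_k$ manipulates strings of length $O(b_k)$, and makes a bounded number of calls to $G$ and to $\Pi(k+1,\cdot)$.
For any fixed $d$, we have $b_k=O(Q_k)$, and the calls to $\Pi$ take time $Q_k^{o(1)}$ as $k\to\infty$.
So there is $d_0$, depending only on $G$ and the universal machine, such that $b_k$, $|\pi_k|$, and the running time of $\pi_k$ are less than $Q_k^{d_0}$ for all large $k$.
Take $d=d_0$.
\end{proof}

We discard finitely many levels and renumber the rest as $k=0,1,2,\dots$.
Let
\[L_k=P_kQ_k,\qquad S_0=1,\qquad S_{k+1}=S_kL_k.\]
Then $Q_{k+1}\le Q_k^2$ and $S_{k+1}\le Q_k^{4(d+1)}$, and $\log S_k=O((3/2)^k)$.
Given $\delta>0$, we can discard enough levels that
\begin{equation}\label{eq:sum}
\sum_{k\ge0}S_{k+1}^2\,2^{-Q_k/5}\le\delta.
\end{equation}
Only $\tau_0$ will be built in Minesweeper.

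\subsection{Applying the framework}

A tiling can choose where its blocks and colonies lie, so our definitions cover every position.

\begin{definition}
A \defn{$k$-square} is any $S_k\times S_k$ square of sites.
Its label is the label of its southwest site.
A $(k+1)$-square is divided into $L_k^2$ $k$-squares, its \defn{children}, and these are grouped into $Q_k^2$ blocks.
Its $i$th \defn{probe}, for $i\in[Q_k]$, is the southwest child in block $(i,0)$.
\begin{itemize}
\item A $(k+1)$-square is \defn{faulty} if at least two of its blocks contain faulty children.
\item A site is \defn{reliable} if it is not faulty.
A $(k+1)$-square is reliable if it has no faulty child and its southwest child is reliable.
\item A site is \defn{clear} if no square containing it, of any level $k\ge1$, has a faulty child.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:framework}
Let $z$ be a clear site.
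\begin{enumerate}
\item Suppose an honest loose tiling by $\tau_0$ is nonblank at $z$.
Then for some $k$, there are a $(k+1)$-square $D\ni z$ and a special $y\in\{0,1\}^{Q_k}$ such that, whenever $y_i=1$, probe $i$ of $D$ has label $1$ \textbf{or} is unreliable.
Moreover, every child of $D$ contains a nonblank site.
\item Suppose $D\ni z$ is a $(k+1)$-square and $y\in\{0,1\}^{Q_k}$ is special.
Suppose that whenever $y_i=1$, probe $i$ of $D$ has label $1$ \textbf{and} is reliable.
Then some honest tiling by $\tau_0$ is nonblank at $z$ and blank outside $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, we work upward.
At stage $k$ we have a loose tiling of a grid of $k$-squares by $\tau_k$.
The square containing $z$ is nonblank, and every reliable square that claims has label 1.
This holds for $k=0$.

Choose the grid of blocks that keeps the tile at $z$, align, and apply Lemma~\ref{lem:block}.
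Since $z$ is clear, its block is nonfaulty, and hence nonblank.
Next choose the grid of colonies that keeps this block, align, and apply Lemma~\ref{lem:up}.
We obtain a loose tiling of a grid of $(k+1)$-squares by $\tau_{k+1}$.

Suppose one of these squares has no faulty child and holds a record with $y_i=1$.
Then the record has no hole, so block $(i,0)$ claims, and so probe $i$ claims.
That probe therefore has label 1 or is unreliable.
Taking $i=0$, we see that every reliable $(k+1)$-square that claims has label 1.

The square $D$ containing $z$ has no faulty child, so it holds a record.
If the record is not a root, $D$ is nonblank and we go to the next stage.
Each nonblank square has at least two nonblank children, and there are finitely many nonblank sites, so this cannot go on forever.
Eventually $D$ holds a root.
Its string $y$ is special, and the previous paragraph gives the condition on probes.
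A root has no hole, so all children of $D$ are nonblank, and each contains a nonblank site.

For the second part, we work downward.
The square $D$ has no faulty child.
Fill its blocks with a root record for $y$, and leave all other blocks blank.
A root has color zero on every outer side, so this is a tiling.
Now apply Lemmas~\ref{lem:block} and~\ref{lem:down} alternately, down to level $0$.

At every level, only reliable squares with label 1 claim.
This holds at level $k$ by hypothesis, and afterward a claim passes only to the southwest child.
In particular, the hypothesis of Lemma~\ref{lem:down} always holds, and the final tiling is honest.
The squares containing $z$ have no faulty children, so they are all nonblank.
\end{proof}

\begin{lemma}\label{lem:random}
For every $\eta>0$, there is $p>0$ such that the following holds when sites are faulty independently, each with probability at most $p$.
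\begin{enumerate}
\item Each site is clear with probability at least $1-\eta$.
\item The probes of a square are unreliable independently, each with probability at most $\eta$.
\item Any two sites of an $n\times n$ box are joined by a path of nonfaulty sites in the box with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_k$ be the supremum of the probability that a $k$-square is faulty.
Children are disjoint, so $p_{k+1}\le L_k^4p_k^2$.
Thus $p_k\le(\Lambda p)^{2^k}$, where $\Lambda=\prod_jL_j^{4/2^{j+1}}$ is finite because $\log L_j=O((3/2)^j)$.
A site lies in $S_{k+1}^2$ squares of level $k+1$, so it fails to be clear with probability at most
\[\sum_{k\ge0}S_{k+1}^2L_k^2(\Lambda p)^{2^k}.\]
This tends to $0$ with $p$.
The second part follows because probes are disjoint, and a square whose southwest site is clear is reliable.

The third part is the usual Peierls argument.
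If two nonfaulty sites are not joined, then by planar duality they are separated by a set of faulty sites that is connected by king moves.
Let $m$ be its size.
If $m<n$, the sites outside its bounding rectangle are connected to each other, so one of our two sites is inside the rectangle.
Thus, for any $m$, the set is within distance $m$ of one of our sites.
At most $22^m$ connected sets of size $m$ contain a given site.
The failure probability is therefore at most $2p+\sum_{m\ge1}2(2m+1)^2(22p)^m$.
\end{proof}

\section{Hardness proofs}\label{sec:hardness}

It remains to implement $\tau_0$ in Minesweeper.
Circuits that open up from one click were built in \cite{debondt,mit}.
We need every undamaged site to open up on its own, whatever has happened to its neighbors, so we give our own gadgets.

\subsection{Gadgets}

A straight \defn{run} of wire repeats with period three: a safe \defn{link} cell, then a \defn{pair} of cells with exactly one mine.
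All pairs in a run have the mine at the same end, and the run points toward that end.
Runs join the gadgets of Figure~\ref{fig:gadgets}, which use the following notation.
\begin{itemize}
\item A star is a mine, and \texttt{o} is the link where a run attaches.
\item The cells \texttt{a A}, \texttt{b B}, and \texttt{c C} are pairs.
The wire points into the gadget when the capital letter is the mine.
In equations, a letter is 1 if its cell is a mine.
\item The cell \texttt{?} may be built as either a mine or a safe cell.
\item All other cells are safe.
\emph{Digits are names of cells, not clues.}
\end{itemize}

\begin{figure}[ht]
\begin{verbatim}
        jog                 fanout              1-in-3

   . . . 1 . . .      . . . . o . . . .      . . . o . . .
   . 4 3 * 2 . .      . . 1 2 c . . . .      . . 2 c . . .
   o a A J . . .      . . . * C * . . .      . 1 3 C . . .
   . . . J B b o      o a A J * J B b o      . . * J * . .
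   . . . * . . .      . 5 6 * 7 * . . .      o a A * B b o
   . . . . . . .      . . 3 4 . . . . .      . 5 6 * . . .
                                             . . 4 . . . .

             terminal               door

            . . . . 1           . . * . . .
            . . . * .           . 1 * . . .
            o a A ? 2           . 2 * . . .
            . . . * .           o a A 3 4 .
            . . . . .           . . * . . .
                                . . * . . .
                                . . * . . .
\end{verbatim}
\caption{Our gadgets, which may be rotated and reflected.}
\label{fig:gadgets}
\end{figure}

The jog has constraint $A+B=1$, so it is a wire that shifts by one row.
The fanout has constraint $A+C=B+C=1$, and the 1-in-3 gadget has constraint $A+B+C=1$.
The terminal is \defn{free} if \texttt{?} is a mine.
Otherwise it is \defn{fixed}, and its wire must keep the direction it has on the true board.
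The mines of the door continue into a closed rectangular wall around an empty \defn{chamber}.

A fanout with a free terminal on $b$ is a turn.
A fanout with a free terminal on $c$ is a straight NOT gate of length 8, and two of these make a wire whose length is $1$ modulo $3$.
So we can route wires along any rectilinear paths whose segments are long enough.
By inserting opposite jogs in pairs, we ensure that every run ends at a jog.

\begin{lemma}\label{lem:silent}
Take two orientations of the wires that satisfy all constraints.
A cell that is safe in both has the same clue in both, unless it is one of the three chamber cells behind a door whose wire has changed.
\end{lemma}

\begin{proof}
A pair cell is adjacent to no pair cell except its partner.
The clue at a \texttt{J} or a safe \texttt{?} is fixed by the constraint of its gadget.
Apart from the cells behind a door, every other safe cell sees no pair cell, a whole pair, or the two cells on either side of a link.
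In the last two cases, exactly one of those cells is a mine.
\end{proof}

A \defn{sea} cell is a cell outside the chambers with no star, \texttt{?}, or pair cell in its $3\times3$ neighborhood.
We space the gadgets widely, so that the sea in each region between wires is connected.
Sea cells have clue 0.
So uncovering one of them \defn{floods} its region, uncovering the whole sea there and all adjacent cells.

\begin{lemma}\label{lem:flood}
If the region on one side of a run is flooded, inferences flood the other side.
If all regions around a gadget are flooded, inferences uncover clues that force its runs to be wires satisfying its constraint.
If the cell $A$ of a door is then inferred to be safe, inferences uncover its whole chamber.
\end{lemma}

\begin{proof}
Suppose one side of a run is flooded.
The clues along that side say that any three consecutive cells of the run contain exactly one mine.
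So if one link is known to be safe, all links are, and the run is forced to be a wire.
The clue at a link is then accounted for by its two neighbors in the run, which makes the three cells on the far side safe.
The middle of these has its clue accounted for in the same way, and this uncovers a sea cell on the far side.

The jog supplies the first link.
Suppose the region above it is flooded.
Cell 1 identifies the upper star, cell 2 shows that the upper \texttt{J} is safe, cell 3 gives $a+A=1$, and cell 4 shows that the left link is safe.
The flood now crosses the left run, and the same deductions apply below after a half turn.
The clue at \texttt{J} gives $A+B=1$.

For the other gadgets, all links are now known to be safe.
We read the numbered cells in order, along with their mirror images.
\begin{itemize}
\item \emph{Fanout.}
Cell 1 identifies a star, and cell 2 gives $c+C=1$.
Cell 3 identifies a star, and cell 4 shows that cell 7 is safe.
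Cell 5 gives $a+A=1$, and cell 6 shows that \texttt{J} is safe.
Cell 7 identifies the central star.
The two \texttt{J} clues give the constraint.
\item \emph{1-in-3.}
Cell 1 identifies a star, cell 2 gives $c+C=1$, and cell 3 shows that \texttt{J} is safe.
Cell 4 identifies the lowest star, cell 5 gives $a+A=1$, and cell 6 identifies the star below \texttt{J}.
The clue at \texttt{J} gives the constraint.
\item \emph{Terminal.}
Cell 1 identifies a star, and cell 2 determines \texttt{?}.
If that cell is safe, its clue determines $A$.
\item \emph{Door.}
Cell 1 identifies three stars, and cell 2 gives $a+A=1$.
If $A$ is safe, its clue shows that the three cells behind it are safe.
Then cell 3 shows that cell 4 is safe, and cell 4 has clue 0, which opens the chamber.\qedhere
\end{itemize}
\end{proof}

\subsection{Sites}

Fanouts, 1-in-3 gadgets, and free terminals simulate NOT, AND, and OR gates and crossovers in planar networks \cite[Section~3.5]{mit}.
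By feeding a circuit into a fixed terminal, we can therefore enforce any nonempty relation on a set of wires.

Each site will be an $s\times s$ square of cells containing one such network.
It has a wire for each bit of a tile of $\tau_0$, and one more wire leading to a door.
It enforces that the bits form a tile of $\tau_0$, and that the door cell $A$ is a mine exactly when this tile is nonblank.

The color wires cross into the neighboring sites, with 1 meaning east or north.
Each crosses on a straight run that has a jog in both sites and a pair straddling the border.
These runs stay away from the corners, and nothing else comes near the border.
The wire for the extra bit ends at a terminal, whose \texttt{?} cell we call the \defn{coin}.
The coin is a mine exactly when the site has label 1.

We put the network in a square of fixed size in the southwest, and run the color wires along the south and west margins.
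The chamber fills the rest of the site, except for a strip of sea around it.
By taking $s$ large, we make the chamber at least a $1-\delta$ fraction of the site.

Fix an orientation of the network that represents the blank tile.
Given labels for an $n\times n$ box of sites, the \defn{base board} uses this orientation in every site.
So it is periodic except for the coins.
The start cell is a sea cell well inside the southwest site.

Let $M$ be the base board after $\varepsilon$-noise, and call a site faulty if it contains a flipped cell.
Sites are faulty independently, each with probability at most $s^2\varepsilon$.
Sites outside the board are nonfaulty and have label 0.

\begin{lemma}\label{lem:sites}
Let $z$ be a site of the board, and consider only (loose) tilings by $\tau_0$ that are honest and blank outside the board.
\begin{enumerate}
\item Suppose $z$ is joined to the southwest site by nonfaulty sites of the board, and every loose tiling is blank at $z$.
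Then $\cl(M)$ contains the chamber of $z$.
\item Suppose some tiling is nonblank at $z$.
Then $\cl(M)$ is disjoint from the chamber of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $Z$ be the component of nonfaulty sites of the board that contains $z$.
By Lemma~\ref{lem:flood}, a flood in one region of a nonfaulty site spreads to all of its regions.
These deductions take place away from its border, so faulty neighbors do not affect them.
The flood also passes between adjacent nonfaulty sites, through the sea along their common side.
So all of $Z$ is flooded.

Consider any arrangement of mines consistent with the clues in $\cl(M)$.
By Lemma~\ref{lem:flood}, it gives each site of $Z$ a tile of $\tau_0$, and adjacent sites of $Z$ agree.
At a site with label 0, the coin terminal is fixed, so the site does not claim.
Where a wire meets the edge of the board, its last pair has only one cell.
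The clue beside that cell determines it, so the wire has its true value 0.

Make every site outside $Z$ blank.
Every neighbor of $Z$ is faulty or outside the board, so this is an honest loose tiling.
It is blank at $z$ by hypothesis.
Thus the door cell of $z$ is safe in every consistent arrangement, and Lemma~\ref{lem:flood} opens the chamber.

For the second part, obtain $M'$ from $M$ by reorienting the network in each nonblank site to represent its tile.
Faulty sites are blank, and the wires crossing their borders are unchanged.
So no $3\times3$ neighborhood contains both a changed cell and a flipped cell.
Honesty ensures that the wires into fixed coin terminals are unchanged.

Let $X$ be the union of the chambers of nonblank sites.
By Lemma~\ref{lem:silent}, each cell outside $X$ that is safe in both $M$ and $M'$ has the same clue in both.
We show by induction that no uncovered cell lies in $M'\cup X$.
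This is true of the start cell.
As long as it remains true, $M'$ is consistent with the clues, so the next inference is not in $M'$.
That inference is also adjacent to an uncovered cell, since otherwise we could put a mine on it without changing a visible clue.
In $M'$, each chamber in $X$ is completely surrounded by mines.
So the inference is not in $X$ either.
\end{proof}

As in the definitions of \cite{mit}, our player is not told the number of mines.
To allow a mine counter, add a solid $3\times3$ square of mines to the sea of each site.
Then $|M'|=|M|$, and in the last proof we can move the center of such a square instead of adding a mine.

\paragraph{Choice of constants.}
In both proofs below, we first choose $G$ and set $\delta=\gamma^2/4$.
We then fix $\tau_0$ so that \eqref{eq:sum} holds, and build its sites.
Finally, we let $\eta=\min(\delta/51,\,2^{-12})$, and take $\varepsilon$ small enough for Lemma~\ref{lem:random}.
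By Markov's inequality, a set containing an expected fraction at most $4\delta$ of the cells contains at most a $\gamma$ fraction with probability at least $1-\gamma$.

\subsection{Periodic random boards}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Our assumption gives a pseudorandom generator $G$ \cite{hill}: polynomial-size circuits distinguish $G(w)$, for uniform $w$, from a uniform string with only negligible advantage.
Choose the labels of the board uniformly at random, and add $\varepsilon$-noise to the base board.
Each coin is now a mine with probability $\frac12$, and each other cell with probability $\varepsilon$ or $1-\varepsilon$, all independently.
So this is a periodic random board.

\emph{Perfect logic.}
Fix a site $z$ and a $(k+1)$-square $D\ni z$, and write $Q=Q_k$.
With $H$ the binary entropy function, the number of special strings of length $Q$ is at most
\[2^{Q/16}\,2^{H(1/50)Q}\le2^{0.21Q}.\]
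Independently for each probe of $D$, the probability that it has label 1 or is unreliable is at most $0.51$.
A special string has at least $0.45Q$ ones.
So it satisfies the condition on probes in Theorem~\ref{thm:framework}(1) with probability at most $0.51^{0.45Q}\le2^{-0.43Q}$.
Hence $D$ has such a string with probability at most $2^{-Q/5}$.
By \eqref{eq:sum}, some square containing $z$ has one with probability at most $\delta$.

Except with probability $2\eta$, the site $z$ is clear and is joined to the southwest site.
So Theorem~\ref{thm:framework}(1) and Lemma~\ref{lem:sites}(1) put its chamber in the closure with probability at least $1-3\delta$.
Counting the cells outside chambers, the expected fraction of cells missing from the closure is at most $4\delta$.

\emph{Sound algorithms.}
For large $n$, take the largest $k$ with $S_{k+1}\le\delta n/2$, and write $Q=Q_k$.
Then $n<2S_{k+2}/\delta=Q^{O(1)}$.
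All but a $\delta$ fraction of the sites lie in a $(k+1)$-square contained in the board.
Fix such a site $z$ and such a square $D$.

Consider the following test on a string $u\in\{0,1\}^Q$.
Use $u$ as the labels of the probes of $D$, sample the other labels and the noise, and run the algorithm.
Accept if its output meets the chamber of $z$.
Up to negligible sampling error, this is a randomized circuit of size polynomial in $Q$.
When $u$ is uniform, the algorithm receives our periodic random board.

Suppose instead that $u=G(w)$ for uniform $w$.
By pseudorandomness, $u$ has at least $0.47Q$ ones with probability $1-o(1)$.
By Markov's inequality, at most $Q/50$ probes are unreliable with probability at least $1-50\eta$.
Also, $z$ is clear with probability at least $1-\eta$.
When all three events occur, setting $u$ to zero at the unreliable probes gives a special string.
Theorem~\ref{thm:framework}(2) and Lemma~\ref{lem:sites}(2) then show that the chamber of $z$ is disjoint from the closure.
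The algorithm is sound, so the test rejects.

Thus the test accepts $G(w)$ with probability at most $\delta+o(1)$, and by pseudorandomness the same holds for uniform $u$.
The $o(1)$ term is uniform in $n$ and $z$, since the worst choice can be built into the circuit.
Counting the cells outside chambers and the sites we set aside, the algorithm outputs an expected fraction at most $3\delta+o(1)\le4\delta$ of the cells.
\end{proof}

\subsection{Noisy boards}

For the second theorem, the coins spell out a formula.

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
For each large power of two $Q$, there is a polynomial-time code $\Enc$ from $\lfloor Q^{1/4}\rfloor$ bits to $Q$ bits, whose codewords have exactly $Q/2$ ones and differ in at least $Q/4$ places.
For example, concatenate a Reed--Solomon code of rate $\frac12$ with the Hadamard code, replace the bits by $01$ and $10$, and repeat the result to reach length $Q$.

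Let $G$ read from its seed a formula $\psi$, padded to $\lfloor Q^{1/4}\rfloor$ bits, followed by an assignment.
It outputs $\Enc(\psi)$ if the assignment satisfies $\psi$, and all zeros otherwise.
Special strings have many ones, so each is within distance $Q/50$ of the codeword of a satisfiable formula.

Given a formula $\varphi$, take the least $k$ for which it fits in $\lfloor Q_k^{1/4}\rfloor$ bits.
The base board is a single $(k+1)$-square, which has polynomial size.
Its probes have labels $\Enc(\varphi)$, and all other labels are 0.

\emph{Suppose $\varphi$ is satisfiable.}
Fix a site $z$.
With probability at least $1-51\eta$, it is clear and at most $Q_k/50$ probes of the board are unreliable.
Then setting $\Enc(\varphi)$ to zero at these probes gives a special string.
By Theorem~\ref{thm:framework}(2) and Lemma~\ref{lem:sites}(2), the chamber of $z$ stays covered.
So the closure contains an expected fraction at most $2\delta$ of the cells.

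\emph{Suppose $\varphi$ is unsatisfiable.}
Let $z$ be a clear site, joined to the southwest site, whose chamber is not contained in the closure.
Lemma~\ref{lem:sites}(1) and Theorem~\ref{thm:framework}(1) give a $(j+1)$-square $D\ni z$ and a special string $y$.
Every child of $D$ meets the board.
We show that at least $Q_j/10$ probes of $D$ are unreliable.

First suppose $D$ is the board.
Then $y$ is within distance $Q_j/50$ of $\Enc(\psi)$ for some $\psi\ne\varphi$.
This codeword has at least $Q_j/8$ ones where $\Enc(\varphi)$ has zeros.
So $y$ has at least $Q_j/8-Q_j/50\ge Q_j/10$ ones at probes with label 0, and those probes are unreliable.

Otherwise, at most one probe of $D$ has label 1.
\begin{itemize}
\item If $j<k$, then $D$ is narrower than the distance between sites with label 1.
\item If $j>k$, then the probes of $D$ are farther apart than the width of the board.
\item If $j=k$ and some probe has label 1, then $D$ is the board shifted horizontally by a nonzero whole number of blocks.
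This is impossible, since some child of $D$ would miss the board.
\end{itemize}
So at least $0.45Q_j-1\ge Q_j/10$ probes are unreliable in this case too.

A given $(j+1)$-square has this many unreliable probes with probability at most $2^{Q_j}\eta^{Q_j/10}\le2^{-Q_j/5}$.
By \eqref{eq:sum} and Lemma~\ref{lem:random}, each chamber is therefore in the closure with probability at least $1-\delta-2\eta$.
The expected fraction of cells missing from the closure is at most $4\delta$.
\end{proof}

\end{document}
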